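\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Limits of inference for instrumented difference-in-differences\\ with mixed Poisson outcomes and individual-level trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative structural mean models for instrumented difference-in-differences require the mean untreated outcome to grow at the same rate in both instrument arms. An instrument that is independent of each individual's own growth need not have this property, and the resulting bias can be of any size. In this paper, we determine what such an instrument can deliver when panel counts are Poisson given unrestricted positive intensities. We construct a finite-sample confidence interval for the difference between arms in the average individual trend. At each data law, we bound its length from above, and the length of every valid interval from below, through one functional: the largest fraction of individuals with zero intensity that the data cannot exclude. The length always tends to zero. It is $O_P(n^{-1/2})$ when the total intensity takes finitely many values, whereas no valid interval shrinks polynomially at any law whose intensities have a joint density. Suppose that the total intensity has all moments and, given the trend, a density that behaves like $s^{\alpha-1}$ at zero and decays more slowly than exponentially. Then each arm contributes to the optimal length, asymptotically, $\Gamma(\alpha+1)^2$ times the fraction of its members who expect at most $4/\log n$ events. For a constant causal rate ratio, thinning gives confidence sets that are valid under unmeasured confounding and outcome feedback. Without feedback, under a monotone first stage and gamma-type heterogeneity, their size has the optimal order $(\log n)^{-\alpha}$.
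\end{abstract}

\section{Introduction}

Many outcomes in health care databases are counts of events, such as admissions or infections, recorded before and after a change in prescribing. Unmeasured risk factors usually affect both the exposure and these counts. The instrumented difference-in-differences design \citep{ye} deals with this by means of a variable that moves the exposure trend and is otherwise unrelated to the outcome trend. Its appeal is that this variable may be related to the outcome level in any way.

\citet{vo} extended the design to counts through multiplicative structural mean models, and obtained $\sqrt n$-consistent estimators. Later work covers case-control sampling \citep{le} and policy learning with recurrent events \citep{kundu}. On the additive scale, an instrument that is independent of each individual's untreated trend also balances the trend of the mean, because averaging commutes with subtraction. Averaging does not commute with division. The growth of a mean weights each individual's growth by that individual's level, and the instrument is allowed to change the levels. The corresponding distinction in ordinary difference-in-differences is known \citep{ciani}. For a positive continuous outcome one can avoid the problem by taking logarithms, but zeros rule this out for counts \citep{chenroth}.

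In this paper, we ask how accurately causal effects on counts can be learned when the instrument is only assumed to be valid for individual trends. We take the counts to be Poisson given latent intensities, whose distribution is left unrestricted. We make three contributions.

First, we construct a finite-sample confidence interval for the difference between arms in the average individual trend. We bound its length at each data law, and give a lower bound at that law for every valid interval. Both bounds are expressed through the largest fraction of the population that could have zero intensity without this being detectable.

Second, we evaluate this fraction. The $\sqrt n$ rate is attained when there are finitely many risk classes, but no polynomial rate is possible at any law whose intensities have a joint density. When the conditional density of the total intensity has a power law at zero and a heavier than exponential tail, and all moments are finite, the two bounds agree, including the constant.

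Third, we obtain confidence sets for a constant causal rate ratio. They remain valid when earlier outcomes influence later exposure. Without such feedback, and with a monotone first stage, they are consistent. Under gamma-type heterogeneity they then shrink at the best possible rate, which is logarithmic. The $\sqrt n$ rate of \citet{vo} therefore depends essentially on placing the trend assumption on population means.

The closest mathematical work concerns unseen species. \citet{harris}, \citet{chao} and \citet{mao} bound the size of a population from below by moment and quadrature arguments. \citet{osw}, \citet{wuyang} and \citet{pw} derive worst-case rates by polynomial approximation and complex analysis, and the resolution $1/\log n$ is familiar from that literature. Recently, \citet{ali} obtained subpolynomial minimax rates for latent proportions in bivariate Poisson mixtures, over a fixed range of intensities. We use several of these tools. We also use optimization over mixing laws compatible with the data \citep{iw} and the two-point method \citep{dl,low}. Our bounds differ from worst-case rates in that they hold law by law, for a single procedure that assumes no floor or ceiling on the intensities. To our knowledge, these bounds, the exact constant and the causal results are new.

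\section{Instruments for individual trends}

We sample $n$ independent individuals from each arm of a binary instrument $Z$. For each we observe binary exposures $D=(D_0,D_1)$ and counts $(Y_0,Y_1)$ at times $t=0,1$. Let $U_t>0$ be the individual's unobserved expected count at time $t$ in the absence of exposure, and write $U=(U_0,U_1)$. The log rate ratio $\beta$ lies in a known interval $[-\bar\beta,\bar\beta]$, and $\lambda_t=U_te^{\beta D_t}$ is the realized intensity.

\begin{assumption}[Count model]\label{a1}
Given $(U,Z,D_0)$, $Y_0$ is Poisson with mean $\lambda_0$. Given $(U,Z,D_0,Y_0,D_1)$, $Y_1$ is Poisson with mean $\lambda_1$.
\end{assumption}

The exposures may depend on $U$ in any way, and $D_1$ may also depend on $Y_0$. We say that there is \emph{no feedback} if $D_1$ is independent of $Y_0$ given $(U,Z,D_0)$.

\begin{assumption}[Individual trend independence]\label{a2}
$R=\log(U_1/U_0)$ is independent of $Z$.
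\end{assumption}

This is the multiplicative counterpart, for intensities, of the additive Assumption 3 of \citet{vo}. It allows $Z$ to multiply both intensities of an individual by a factor specific to that individual. Our confidence sets are valid without any relevance condition. To show that they shrink, we use the following one, where $\Delta D=D_1-D_0$.

\begin{assumption}[Monotone first stage]\label{a3}
Given $R$, $\Delta D$ is stochastically at least as large when $Z=1$ as when $Z=0$, and $E(\Delta D\mid Z=1)>E(\Delta D\mid Z=0)$.
\end{assumption}

Without covariates, the estimator of \citet{vo} targets a solution $b$ of
\begin{equation}\label{smm}
\frac{E(Y_1e^{-bD_1}\mid Z=1)}{E(Y_0e^{-bD_0}\mid Z=1)}=\frac{E(Y_1e^{-bD_1}\mid Z=0)}{E(Y_0e^{-bD_0}\mid Z=0)}.
\end{equation}
This equation holds at $b=\beta$ under their model, but Assumption \ref{a2} does not imply that model.

\begin{proposition}\label{p1}
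For every real $b$, there is a law satisfying Assumptions \ref{a1}--\ref{a3}, with $\beta=0$ and no feedback, under which $b$ is the only solution of (\ref{smm}).
\end{proposition}

All proofs are in the Supplementary Materials.

\section{Inference on the average individual trend}

\subsection{Construction of the interval}

We begin with the reduced form. Let $\mathcal M$ be the set of all laws under which $Y_0$ and $Y_1$ are independent Poisson variables with means $\lambda_0,\lambda_1>0$, given $(\lambda_0,\lambda_1,Z)$. Assumption \ref{a1} yields such a law if $\beta=0$ or if there is no feedback. Define
\[
N=Y_0+Y_1,\qquad S=\lambda_0+\lambda_1,\qquad \Pi=\lambda_1/S,\qquad
\theta=E(\Pi\mid Z=1)-E(\Pi\mid Z=0).
\]
The share $\Pi$ is a bounded measure of the individual's trend. Indeed, $4\Pi-2$ is the change in intensity divided by its average over the two periods, a standard measure of relative change \citep{tvv}. Under Assumption \ref{a2}, $\beta=0$ implies $\theta=0$. Fix $\delta\in(0,1/2)$, and call an interval \emph{honest} if it covers $\theta$ with probability at least $1-\delta$ under every law in $\mathcal M$.

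For a finite nonnegative measure $M$ on $[0,\infty)$, let $|M|$ be its mass and let
\[
p_M(y)=\int \frac{e^{-s}s^y}{y!}\,M(ds).
\]
Consider one arm, and put $A_t(ds)=E\{(\lambda_t/S)1(S\in ds)\}$, so that $E(\Pi)=|A_1|=1-|A_0|$. For $y\ge1$, an unbiased estimator of $p_{A_t}(y)$ is
\[
\hat a_t(y)=\frac1n\sum_{i=1}^n\frac{Y_{ti}}{y}\,1(N_i=y).
\]
We bound each $|A_t|$ from below by the smallest mass that can explain $\hat a_t$. For nonnegative sequences $a$ and $a'$, let
\[
d_K(a,a')^2=\sum_{y=1}^K\Big\{\sqrt{a(y)}-\sqrt{a'(y)}\Big\}^2+\Big[\Big\{\sum_{y>K}a(y)\Big\}^{1/2}-\Big\{\sum_{y>K}a'(y)\Big\}^{1/2}\Big]^2,
\qquad \tau_K^2=\frac{4K(K+1)^2}{\delta n}.
\]
Call $M$ \emph{feasible} for time $t$ if $d_K(p_M,\hat a_t)<\tau_K$ for all $K\ge1$. These constraints are convex. Let $\underline A_t$ be the infimum of $|M|$ over feasible $M$, with $\inf\emptyset=\infty$. In arm $z$, set $I_z=[\underline A_1,1-\underline A_0]$. The proposed interval is
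\[
I=\{x_1-x_0:x_1\in I_1,\ x_0\in I_0\}.
\]
An empty interval has length zero. The construction depends only on the data and on $\delta$.

\subsection{Upper and lower bounds on the length}

Let $H(M,M')^2=\sum_{y\ge0}\{p_M(y)^{1/2}-p_{M'}(y)^{1/2}\}^2$. For a probability law $G$ on $(0,\infty)$, define the \emph{dormant fraction}
\begin{equation}\label{omega}
\omega(G,\eps)=\sup\big\{M(\{0\}):H(M,G)<\eps\big\},
\end{equation}
where $M$ ranges over finite nonnegative measures on $[0,\infty)$. With $\eps$ of order $n^{-1/2}$, this is the largest fraction of individuals with zero intensity that a sample of $n$ counts cannot exclude. Let $G_z$ be the law of $S$ given $Z=z$, and $G_{z,x}$ its law given $Z=z$ and $\Pi=x$.

\begin{theorem}\label{t1}
The following statements hold for every $n$ and every law in $\mathcal M$.
\begin{enumerate}
\item[(a)] $\pr(\theta\in I)\ge1-\delta$.
\item[(b)] Let $K\ge1$ and $r_z^2=16\tau_K^2+3\,\pr(N>K\mid Z=z)$. With probability at least $1-\delta/K^2$, the length of $I$ and the distance of each of its points from $\theta$ are at most
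\[
\sum_{z=0,1}\big\{\omega(G_z,r_z)+3r_z\big\}.
\]
\item[(c)] Let $\eps\in(0,1)$. With probability at least $1-2\delta-6\eps\sqrt n$, any given honest interval has length at least
\[
(1+\eps)^{-2}\sum_{z=0,1}E\big\{\omega(G_{z,\Pi},\eps)\mid Z=z\big\}.
\]
\end{enumerate}
\end{theorem}

Part (c) holds at the law that generated the data, and not merely at a least favourable law. If $S$ has all moments, one can choose $K$ so that $r_z=n^{-1/2+o(1)}$. If also $\Pi$ and $S$ are independent within arms, then (b) and (c) involve the same function at nearly the same radius. The next subsection shows that the bounds can also agree without this independence.

\subsection{Rates and the exact constant}

Write $G(x)=G([0,x])$. For $\alpha>0$, call $G$ \emph{$\alpha$-regular} if it has a density $s^{\alpha-1}v(s)$, where $v$ is bounded, has a limit $v(0+)$ at zero, and satisfies $\inf_{s>0}e^{bs}v(s)>0$ for every $b>0$.

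\begin{theorem}\label{t2}
Let $G$ be a probability law on $(0,\infty)$ and let $\ell=\log(1/\eps)$. As $\eps\to0$:
\begin{enumerate}
\item[(a)] $\omega(G,\eps)\to0$.
\item[(b)] If $G$ has finite support, $\omega(G,\eps)=O(\eps)$. If its support has a finite accumulation point, $\omega(G,\eps)/\eps\to\infty$. If it has a nonzero absolutely continuous part, $\omega(G,\eps)=\eps^{o(1)}$.
\item[(c)] If $G(x)\le C_0x^\alpha$ for all $x$, then $\omega(G,\eps)\le C\ell^{-\alpha}$, where $C$ depends only on $(C_0,\alpha)$. If $G$ dominates a positive multiple of a gamma law with shape $\alpha$, then $\liminf\ell^{\alpha}\omega(G,\eps)>0$.
\item[(d)] If $G$ is log-normal with log-scale variance $\sigma^2$, then $\log\omega(G,\eps)\sim-(\log\ell)^2/(2\sigma^2)$.
\item[(e)] If $G$ is $\alpha$-regular, then $\omega(G,\eps)\sim\Gamma(\alpha+1)^2\,G(2/\ell)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
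Fix a law in $\mathcal M$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] The length of $I$ tends to zero in probability. It is $O_P(n^{-1/2})$ if $S$ takes finitely many values.
\item[(b)] Suppose that $(\lambda_0,\lambda_1)$ has a joint density in at least one arm. For each $\xi>0$, any honest interval is longer than $n^{-\xi}$ with probability at least $1-2\delta-o(1)$.
\item[(c)] Suppose that $S$ has all moments, and that in arm $z$ the laws $G_{z,x}$ are $\alpha_z$-regular, with $v$ bounded uniformly in $x$. Put
\[
w_n=\sum_{z=0,1}\Gamma(\alpha_z+1)^2\;\pr\Big(S\le\frac4{\log n}\;\Big|\;Z=z\Big).
\]
Then the length of $I$ is at most $\{1+o(1)\}w_n$ with probability tending to one. Any honest interval has length at least $\{1-o(1)\}w_n$ with probability at least $1-2\delta-o(1)$.
\end{enumerate}
\end{corollary}

Individuals with no events do not reveal their trend. Allowing their shares to range over $[0,1]$ gives an interval of width $\pr(N=0\mid Z=z)$ in each arm, which never shrinks. Part (c) shows how much of this ambiguity can be removed. Individuals who expect many more than $1/\log n$ events are represented by similar individuals who did have events. The remainder determine the optimal length.

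As an example, let $\lambda_t=WV_t$ with independent gamma factors. Suppose that $W$ has shape $\alpha_z$ in arm $z$, and that $V_0$ and $V_1$ have a common law with shape above $\max_z\alpha_z/2$. Then $\Pi$ is independent of $S$ within arms. Moreover, $v(s)$ is proportional to $E(V^{-\alpha_z}e^{-b_zs/V})$, where $V=V_0+V_1$ and $b_z$ is the rate of $W$. Hence part (c) applies. Equation (\ref{smm}) also holds here with $b=0$, so the cost of not assuming the multiplicative mean model is paid even when that model is true.

\section{Inference on the exposure effect}

To test a value $b\in[-\bar\beta,\bar\beta]$, we retain each event at time $t$ independently with probability $\exp\{\min(b,0)-bD_t\}$. Let $I(b)$ be the interval of Section 3 computed from the retained counts, and put
\[
\mathcal C=\{b\in[-\bar\beta,\bar\beta]:0\in I(b)\}.
\]
The same uniform random numbers can be used for all $b$. At $b=\beta$, the thinning removes the exposure from the intensities, and with it any feedback. No event is discarded when $b=0$.

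For the lower bound we need trends that vary continuously in the population.

\begin{assumption}\label{a4}
For all $z$ and $d$, the measure $\pr(R\in dr,D=d\mid Z=z)$ has a density of bounded variation. There are a bounded open interval $J$, a probability law $G_*$ on $(0,\infty)$, a constant $c_*>0$ and exposure histories $d^{(0)},d^{(1)}$ such that
\[
\pr(D=d^{(z)},R\in dr,S\in ds\mid Z=z)\ge c_*1_J(r)\,dr\,G_*(ds),\qquad z=0,1.
\]
\end{assumption}

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] For every $n$, $\pr(\beta\in\mathcal C)\ge1-\delta$.
\item[(b)] Suppose also that Assumption \ref{a3} holds and there is no feedback. Then $\pr(b\in\mathcal C)\to0$ for every $b\ne\beta$, so $\beta$ is identified. If in addition $E(S)<\infty$ and $G_z(x)\le C_0x^\alpha$ for all $x$ and $z$, there is a constant $C$ such that, for large $n$,
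\[
\pr(b\in\mathcal C)\le n^{-1/2}\quad\text{whenever}\quad|b-\beta|\ge C(\log n)^{-\alpha}.
\]
\item[(c)] Suppose that Assumption \ref{a4} holds, there is no feedback and $|\beta|<\bar\beta$. There is a constant $c>0$ with the following property. If a set $\mathcal C'$ has coverage $1-\delta$ under all laws satisfying Assumptions \ref{a1} and \ref{a2}, then for every $n$ and $\eps\in(0,1)$,
\[
\pr(b\in\mathcal C')\ge1-\delta-3\eps\sqrt n\quad\text{whenever}\quad|b-\beta|\le c\,\omega(G_*,\eps).
\]
\end{enumerate}
\end{theorem}

Integrating over $b$ turns these statements into bounds on expected Lebesgue measure. Take $\eps=n^{-1/2}/\log n$ and apply Theorem \ref{t2}. Under the conditions of (c), no valid confidence set shrinks at a polynomial rate if $G_*$ has a density. If the conditions of both (b) and (c) hold and $G_*$ is gamma with shape $\alpha$, then $\mathcal C$ has expected measure of order $(\log n)^{-\alpha}$, and no valid set has a smaller order.

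For instance, let $U_0$ and $U_1$ be independent gamma variables whose shapes sum to $\alpha$, both multiplied by an arm-specific constant. Assumption \ref{a4} then holds with such a $G_*$, provided that $\pr(D=d\mid R,Z)$ is Lipschitz in $R$ and that some history in each arm has probability bounded away from zero given $U$.

The lower bound is not caused by a weak instrument. The alternatives in its proof leave the law of $(Z,D)$ unchanged, and it applies to the ordinary difference-in-differences design $D_0=0$, $D_1=Z$. It also applies to any weakening of Assumptions \ref{a1} and \ref{a2}, since enlarging the model cannot make inference easier.

\section{Extension to baseline covariates and several time points}

Suppose now that we have one random sample of size $n$, with baseline covariates $X$ and counts $Y_0,\ldots,Y_T$. Given $(X,Z)$ and positive intensities $\lambda_0,\ldots,\lambda_T$, the counts are independent Poisson variables. For known functions $h_t(X,Z)\in[0,1]$, redefine
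\[
N=\sum_tY_t,\qquad S=\sum_t\lambda_t,\qquad\Pi=\sum_th_t\lambda_t/S.
\]

\begin{proposition}\label{p2}
In this setting, construct the one-arm interval of Section 3.1 with $\sum_th_tY_t$ in place of $Y_1$ and $N-\sum_th_tY_t$ in place of $Y_0$. Parts (a) and (b) of Theorem \ref{t1} hold for $E(\Pi)$, with a single term in the bound, computed from the marginal law of $S$.
\end{proposition}

For example, suppose that $e(X)=\pr(Z=1\mid X)$ is known and lies in $[e_0,1-e_0]$ for some $e_0>0$. Take $h_t=1/2$ before a given date, and from that date on take
\[
h_t=\frac12+\frac{e_0}2\Big\{\frac Z{e(X)}-\frac{1-Z}{1-e(X)}\Big\}.
\]
Then $\{2E(\Pi)-1\}/e_0$ is the covariate-adjusted difference between arms in the share of intensity falling in the later periods. The intensities enter the bound only through their total, so longer follow-up can compensate for sparse periods.

\section{Conclusion}

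We have studied instruments that are valid for individual trends in mixed Poisson counts. Such instruments support finite-sample inference with no model for the heterogeneity, and the attainable precision is governed by the dormant fraction (\ref{omega}). Equal growth of the means and independence of individual growth may look like two versions of one assumption. Yet the first permits $\sqrt n$ inference, while the second permits only a logarithmic rate under gamma-type heterogeneity.

Some questions remain open. We obtain the exact constant for the contrast $\theta$, but only the optimal order for $\beta$. With feedback we prove coverage, but not a rate. Our upper bounds use the conditional Poisson law, and so do not cover a single binary outcome per period. Finally, the radii $\tau_K$ are conservative, and tighter ones would be needed in practice.

\begin{thebibliography}{99}
\bibitem[Ali(2026)]{ali} Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
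\bibitem[Borwein and Erd\'elyi(1995)]{be} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\bibitem[Chao(1984)]{chao} Chao, A. (1984). Nonparametric estimation of the number of classes in a population. \emph{Scand. J. Statist.} 11, 265--270.
\bibitem[Chen and Roth(2024)]{chenroth} Chen, J. and Roth, J. (2024). Logs with zeros? Some problems and solutions. \emph{Q. J. Econ.} 139, 891--936.
\bibitem[Ciani and Fisher(2019)]{ciani} Ciani, E. and Fisher, P. (2019). Dif-in-dif estimators of multiplicative treatment effects. \emph{J. Econom. Methods} 8.
\bibitem[Donoho and Liu(1991)]{dl} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem[Folland(1989)]{folland} Folland, G. B. (1989). \emph{Harmonic Analysis in Phase Space}. Princeton University Press.
\bibitem[Gautschi(2004)]{gautschi} Gautschi, W. (2004). \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press.
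\bibitem[Harris(1959)]{harris} Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Ann. Math. Statist.} 30, 521--548.
\bibitem[Ignatiadis and Wager(2022)]{iw} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Am. Statist. Assoc.} 117, 1149--1166.
\bibitem[Kitagawa(2021)]{kitagawa} Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. \emph{J. Econometrics} 225, 231--253.
\bibitem[Kundu et~al.(2026)]{kundu} Kundu, R., Flory, J., Hennessy, S. and Ertefaie, A. (2026). Optimal treatment policy estimation for recurrent events with a competing terminal event: an instrumented difference-in-differences approach. arXiv:2606.04134.
\bibitem[Le et~al.(2026)]{le} Le, T. T. K., Sbidian, E. and Vo, T.-T. (2026). Instrumented difference-in-differences under case-control sampling. arXiv:2607.02327.
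\bibitem[Low(1997)]{low} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\bibitem[Mao and Lindsay(2007)]{mao} Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Ann. Statist.} 35, 917--930.
\bibitem[Orlitsky et~al.(2016)]{osw} Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci.} 113, 13283--13288.
\bibitem[Polyanskiy and Wu(2019)]{pw} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem[T\"ornqvist et~al.(1985)]{tvv} T\"ornqvist, L., Vartia, P. and Vartia, Y. O. (1985). How should relative changes be measured? \emph{Am. Statist.} 39, 43--46.
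\bibitem[Vo et~al.(2022)]{vo} Vo, T.-T., Ye, T., Ertefaie, A., Roy, S., Flory, J., Hennessy, S., Vansteelandt, S. and Small, D. S. (2022). Structural mean models for instrumented difference-in-differences. arXiv:2209.10339.
\bibitem[Wu and Yang(2019)]{wuyang} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\bibitem[Ye et~al.(2023)]{ye} Ye, T., Ertefaie, A., Flory, J., Hennessy, S. and Small, D. S. (2023). Instrumented difference-in-differences. \emph{Biometrics} 79, 569--581.
\end{thebibliography}

\section*{Supplementary Materials}
\appendix

\section{Bias of the multiplicative mean model}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $D_0=0$, $D_1=Z$ and $\beta=0$. Let $V$ be a fair binary variable independent of $Z$. For $x\ge1$, put $U_0=x^{1(V=Z)}$ and $U_1=x^VU_0$, and generate independent Poisson counts. Assumptions \ref{a1}--\ref{a3} hold, with $R=V\log x$. In both arms $E(Y_0\mid Z)=(1+x)/2$, while $E(Y_1\mid Z=1)=(1+x^2)/2$ and $E(Y_1\mid Z=0)=x$. Hence (\ref{smm}) is equivalent to $e^b=(1+x^2)/(2x)$, which gives every $b\ge0$. Taking $U_0=x^{1(V\ne Z)}$ changes the sign of $b$.
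\end{proof}

\section{Confidence intervals for the average trend}

We use the following facts about the distance $h=\|\sqrt p-\sqrt{p'}\|_2$ between nonnegative sequences.
\begin{itemize}
\item The squared distance between $p+q$ and $p'+q'$ is at most the sum of the two squared distances.
\item $h^2\le\|p-p'\|_1$ and $h^2\le\sum(p-p')^2/p$. If $\sum p\le1$, then $\|p-p'\|_1\le h(2+h)$.
\item For probability laws, $h$ bounds the total variation distance and does not increase under randomization. Also, $h^2$ is subadditive over independent observations.
\end{itemize}
If $G$ is a probability law and $H(M,G)<\eps<1$, then $\big||M|^{1/2}-1\big|<\eps$ by the triangle inequality. The normalized measure $\bar M=M/|M|$ therefore satisfies
\begin{equation}\label{norm}
H(\bar M,G)<2\eps,\qquad \bar M(\{0\})\ge(1+\eps)^{-2}M(\{0\}).
\end{equation}

\subsection{Proof of Theorem \ref{t1}(a)}

Fix an arm. Given the intensities and $N=y\ge1$, $Y_t$ is binomial with success probability $\lambda_t/S$. Hence $E\{\hat a_t(y)\}=p_{A_t}(y)$.

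Each of the $K+1$ cells in $d_K$ is estimated by an average $\hat a$ of $n$ independent variables in $[0,1]$. If their mean is $a$, then $E(\sqrt{\hat a}-\sqrt a)^2\le\mathrm{var}(\hat a)/a\le1/n$. Markov's inequality gives
\begin{equation}\label{markov}
\pr\{d_K(p_{A_t},\hat a_t)\ge\tau_K\}\le\frac{K+1}{n\tau_K^2}=\frac{\delta}{4K(K+1)}.
\end{equation}
Sum over $K$, $t$ and $z$. With probability at least $1-\delta$, all four true measures are feasible. In that event $\underline A_1\le|A_1|=1-|A_0|\le1-\underline A_0$ in both arms. \qed

\subsection{Proof of Theorem \ref{t1}(b) and Proposition \ref{p2}}

By (\ref{markov}), with probability at least $1-\delta/K^2$ we have $d_K(p_{A_t},\hat a_t)<\tau_K$ for both times and both arms. Work on this event. Fix an arm and write $G=G_z=A_0+A_1$ and $r=r_z$. We may assume $r\le1$, because $I_z\subset[0,1]$.

For each $t$, let $M_t$ be either feasible or equal to $A_t$. Then $d_K(p_{M_t},p_{A_t})<2\tau_K$. Let $u$ and $u'$ be the sums of $p_{A_t}$ and $p_{M_t}$ over $y>K$. We have
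\[
\sum_{y>K}\big(\sqrt{p_{M_t}}-\sqrt{p_{A_t}}\big)^2\le u+u'\le2(\sqrt{u'}-\sqrt u)^2+3u.
\]
By subadditivity, $M=M_0+M_1$ therefore satisfies
\[
\sum_{y\ge1}\big(\sqrt{p_M}-\sqrt{p_G}\big)^2<16\tau_K^2+3\sum_{y>K}p_G(y)=r^2.
\]
In particular $\sum_{y\ge1}|p_M-p_G|\le3r$.

Put $x=p_G(0)-p_M(0)$. If $x>0$, add an atom of mass $x$ at zero to $M$. This makes the two zero cells equal and changes no other cell, so the new measure is at $H$-distance less than $r$ from $G$. Thus $x\le\omega(G,r)$ in all cases, and
\begin{equation}\label{key}
1-|M_0|-|M_1|=x+\sum_{y\ge1}(p_G-p_M)\le\omega(G,r)+3r.
\end{equation}
Taking both $M_t$ feasible bounds the length of $I_z$. Taking $M_0=A_0$ shows that $\underline A_1\ge|A_1|-\omega(G,r)-3r$. Taking $M_1=A_1$ shows that $1-\underline A_0\le|A_1|+\omega(G,r)+3r$. Adding over the arms proves (b).

For Proposition \ref{p2}, put $A_1(ds)=E\{\Pi1(S\in ds)\}$ and $A_0(ds)=E\{(1-\Pi)1(S\in ds)\}$. Given $(X,Z)$, the intensities and $N=y\ge1$, the counts are multinomial. Hence $\sum_th_tY_t/y$ lies in $[0,1]$ and has conditional mean $\Pi$. The proofs of (a) and (b) use nothing else about the counts. \qed

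\subsection{Proof of Theorem \ref{t1}(c)}

The supremum in (\ref{omega}) is unchanged if $M$ is restricted to the countable family of finitely supported measures with rational atoms and weights. Hence $\omega(G_{z,x},\eps)$ is measurable in $x$. For $\xi\in(0,1/2)$, we can also choose measurably an $M_{z,x}$ with $H(M_{z,x},G_{z,x})<\eps$ and $M_{z,x}(\{0\})\ge\omega(G_{z,x},\eps)-\xi$.

In arm $z$, draw $\Pi$ from its true law and then $S$ from $\bar M_{z,\Pi}$. The counts are obtained from $(\Pi,N)$ by binomial sampling. By (\ref{norm}), their law is thus within distance $2\eps$ of the true one. The probability $q_z$ that $S=0$ satisfies
\[
q_z\ge(1+\eps)^{-2}\big[E\{\omega(G_{z,\Pi},\eps)\mid Z=z\}-\xi\big].
\]

Define $P^+$ by giving the individuals with $S=0$ the values $(\Pi,S)=(1-\xi,\xi)$ in arm 1 and $(\xi,\xi)$ in arm 0. Define $P^-$ by exchanging these two values. Both laws belong to $\mathcal M$, and their contrasts differ by $(1-2\xi)(q_0+q_1)$. Under either law, the full sample is within total variation distance $2\eps\sqrt{2n}+2n\xi$ of the true sample. This is less than $3\eps\sqrt n$ for small $\xi$.

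Under the true law, an honest interval therefore contains both contrasts with probability at least $1-2\delta-6\eps\sqrt n$. Let $\xi\to0$. \qed

\section{Evaluation of the dormant fraction}

\subsection{Two general bounds}

For a sequence $k$, write $\bar k(s)=\sum_yk(y)e^{-s}s^y/y!$. Suppose that $k$ is bounded, $\bar k\ge0$ on $[0,\infty)$ and $\bar k(0)=1$. Then $M(\{0\})\le\int\bar k\,dM=\sum_yk(y)p_M(y)$. For $\eps\le1$ this gives
\begin{equation}\label{dual}
\omega(G,\eps)\le\int\bar k\,dG+3\eps\sup_y|k(y)|.
\end{equation}

We use the following properties of the Laguerre polynomials \citep[Chapter 5]{szego}. For $\gamma>-1$, the $L_j^{(\gamma)}$ are orthogonal for the weight $x^\gamma e^{-x}$, with squared norms $\Gamma(j+\gamma+1)/j!$, and $L_j^{(\gamma)}(0)=\binom{j+\gamma}j$. Writing $L_j=L_j^{(0)}$,
\begin{equation}\label{lag}
L_m^{(\alpha)}=\sum_{j=0}^m\binom{m-j+\alpha-\gamma-1}{m-j}L_j^{(\gamma)},\qquad
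\sum_{j\ge0}L_j(x)u^j=\frac{e^{-xu/(1-u)}}{1-u}\quad(|u|<1).
\end{equation}
For integers $p\ge0$ and $x\ge0$ we also have $x^pe^{-x}L_m^{(p)}(x)^2\,m!/(m+p)!\le1$. This holds because the left side is the squared modulus of a matrix entry of a unitary operator \citep[Section 1.9]{folland}.

Let $q_{m,\alpha}=L_m^{(\alpha)}/\binom{m+\alpha}m$ for $\alpha>0$. By (\ref{lag}), it is a convex combination of $L_0,\ldots,L_m$. Therefore, for integers $m,p\ge1$,
\begin{equation}\label{qb}
e^{-x}q_{m,\alpha}(x)^2\le1,\qquad\int_0^\infty e^{-x}q_{m,\alpha}(x)^2dx\le1,\qquad e^{-x}q_{m,p}(x)^2\le\frac{(p!)^2}{(mx)^p}.
\end{equation}
Expanding in the $L_j^{(\alpha-1)}$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{chr}
\min_{\deg q\le m,\ q(0)=1}\int_0^\infty q(s)^2s^{\alpha-1}e^{-\eta s}ds=\frac{\Gamma(\alpha)}{\eta^\alpha\binom{m+\alpha}m}\sim\frac{\Gamma(\alpha)\Gamma(\alpha+1)}{(\eta m)^\alpha}\qquad(m\to\infty).
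\end{equation}
The minimum is attained at $q(s)=q_{m,\alpha}(\eta s)$.

\begin{lemma}\label{up}
For $\eta\in(0,1]$ there is a constant $C_\eta$ such that, for all $G$, $\alpha>0$, $m\ge1$ and $\eps\le1$,
\[
\omega(G,\eps)\le\int e^{-\eta s}q_{m,\alpha}(\eta s)^2\,G(ds)+C_\eta\,\eps\Big(\frac{2+\eta}{2-\eta}\Big)^{2m}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the integrand, and expand it as $\phi(s)=\sum_{j\le2m}c_je^{-\eta s}L_j(2\eta s)$. The functions in this sum are orthogonal on $(0,\infty)$, with squared norms $1/(2\eta)$. By (\ref{qb}), $\int\phi^2\le\int\phi\le1/\eta$, so $|c_j|\le\sqrt2$.

Put $u_0=(2-\eta)/(2+\eta)$ and $\zeta(u)=\eta(1+u)/(1-u)$. By (\ref{lag}),
\[
e^{-\eta s}L_j(2\eta s)=\frac1{2\pi i}\oint_{|u|=u_0}\frac{e^{-\zeta(u)s}}{u^{j+1}(1-u)}\,du.
\]
The map $\zeta$ sends the contour to the circle with diameter $[\eta^2/2,2]$, so $|1-\zeta|\le1$ there. A Poisson variable $Y$ with mean $s$ satisfies $E(1-\zeta)^Y=e^{-\zeta s}$. Replace $e^{-\zeta s}$ by $(1-\zeta)^y$ in each integral and sum with the weights $c_j$. This produces a real sequence $k$ with $\bar k=\phi$ and $\sup|k|\le\sqrt2(1-u_0)^{-2}u_0^{-2m}$. Now apply (\ref{dual}).
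\end{proof}

For the converse, define
\[
\Lambda_m(G,\eta)=\min_{\deg q\le m,\ q(0)=1}\int q(s)^2e^{-\eta s}G(ds).
\]

\begin{lemma}\label{low}
Let $G$ have infinite support, and fix $\eta>0$ and $\rho\in(1/(1+\eta),1)$. As $\eps\to0$, we have $\omega(G,\eps)\ge\Lambda_m(G,\eta)$ for some $m=\ell/\log(1/\rho)+O(1)$. If $G$ is $\alpha$-regular, this holds for some $m=\ell/\{2\log(1/\rho)\}+O(1)$.
\end{lemma}

\begin{proof}
Let $\mu(ds)=e^{-\eta s}G(ds)$. Its Gauss--Radau rule \citep[Section 1.4]{gautschi} is a nonnegative measure $Q$, supported on zero and $m$ points $s_1,\ldots,s_m>0$, that has the same moments as $\mu$ up to order $2m$. Integrating $\prod_j(1-s/s_j)^2$ shows that $Q(\{0\})\ge\Lambda_m(G,\eta)$. Put $M=G-\mu+Q$, which is nonnegative.

Let $f$ be the polynomial of degree at most $2m$ that matches $e^{\eta s}$ at zero, and matches it together with its derivative at each $s_j$. For $s\ge0$, the remainder $e^{\eta s}-f(s)$ is a positive multiple of $s\prod_j(s-s_j)^2$. Hence
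\[
\int e^{\eta s}dQ=\int f\,dQ=\int f\,d\mu\le\int e^{\eta s}d\mu=1.
\]
It follows that $F(\zeta)=\int e^{-\zeta s}d(Q-\mu)$ is analytic and bounded by 2 on $\mathrm{Re}\,\zeta>-\eta$. It has a zero of order at least $2m+1$ at the origin. The map $\zeta\mapsto\zeta/(\zeta+2\eta)$ sends this half-plane onto the unit disc, so the Schwarz lemma gives
\[
|F(\zeta)|\le2\,\Big|\frac{\zeta}{\zeta+2\eta}\Big|^{2m+1}.
\]

On the circle $|1-\zeta|=1$ we have $\mathrm{Re}(1/\zeta)=1/2$ for $\zeta\ne0$, so the ratio has modulus at most $1/(1+\eta)$. By continuity, its modulus is at most $\rho$ on a circle $|1-\zeta|=a$ with $1<a<1+\eta$. The generating function of $p_M-p_G$ is $u\mapsto F(1-u)$. Cauchy's estimate thus yields
\[
|p_M(y)-p_G(y)|\le2\rho^{2m}a^{-y}.
\]
Consequently $H(M,G)^2\le\|p_M-p_G\|_1\le C\rho^{2m}$, which proves the first claim.

If $G$ is $\alpha$-regular, choose $b>0$ with $1+b<a$. Then
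\[
p_G(y)\ge c\,\frac{\Gamma(y+\alpha)}{y!\,(1+b)^{y}}\ge c'a^{-y}.
\]
Hence $H(M,G)^2\le\sum(p_M-p_G)^2/p_G\le C\rho^{4m}$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Take $\eta=1$ and $m=\lfloor\ell/5\rfloor$ in Lemma \ref{up}. Since $9^m\le\eps^{-1/2}$, (\ref{qb}) shows that for every integer $p\ge1$,
\begin{equation}\label{simple}
\omega(G,\eps)\le\int\min\{1,(p!)^2(ms)^{-p}\}\,G(ds)+C\eps^{1/2},
\end{equation}
where $C$ is an absolute constant.

\emph{Part (a).} Use (\ref{simple}) with $p=1$ and dominated convergence.

\emph{Part (b).} If $G$ is supported on $x_1,\ldots,x_d$, there is a finitely supported $k$ with
\begin{equation}\label{fin}
\bar k(s)=e^{-s}\prod_{j=1}^d(1-s/x_j)^2.
\end{equation}
Then $\int\bar k\,dG=0$, and (\ref{dual}) gives $\omega(G,\eps)=O(\eps)$.

Next suppose that the support has a finite accumulation point. Consider the Hilbert space of sequences $u$ with squared norm $\sum u^2/p_G$. We claim that the sequences $p_{gG}$, where $g$ is a bounded real function, are dense in it. An element orthogonal to all of them has the form $kp_G$, with $\sum k^2p_G<\infty$ and $\bar k=0$ $G$-almost everywhere. Since $p_G(y)\ge cx^y/y!$ for some $c,x>0$, we have $|k(y)|\le C(y!/x^y)^{1/2}$. So $\bar k$ is entire. It vanishes on the support, hence identically, and $k=0$.

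Given $\xi>0$, we can therefore find a bounded $g$ for which $p_{gG}$ is at distance less than $\xi$ from the sequence $1(y=0)$. Let $M$ be $(1-\eps g/\xi)G$ plus an atom of mass $\eps/\xi$ at zero. For small $\eps$, this measure is nonnegative and $H(M,G)<\eps$. Thus $\liminf\omega(G,\eps)/\eps\ge1/\xi$, and $\xi$ is arbitrary.

Finally, suppose that $G$ has a nonzero absolutely continuous part. Then $G$ dominates a positive multiple of Lebesgue measure on some set $B\subset[0,x]$ of positive measure $|B|$. The Remez inequality \citep[Section 5.1]{be} implies that $\sup_{[0,x]}|q|\le(4x/|B'|)^m\sup_{B'}|q|$ whenever $\deg q\le m$ and $B'\subset[0,x]$. So if $q(0)=1$, then $|q|\ge\{|B|/(9x)\}^m$ on at least half of $B$. It follows that $\Lambda_m(G,\eta)\ge c_\eta C^{-m}$, with $C$ independent of $\eta$. Lemma \ref{low} gives
\[
\omega(G,\eps)\ge c\,\eps^{\log C/\log(1/\rho)}.
\]
Taking $\eta$ large allows $\rho$, and hence the exponent, to be arbitrarily small.

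\emph{Part (c).} For the upper bound, use (\ref{simple}) with a fixed $p>\alpha$ and integrate by parts. For the lower bound, use Lemma \ref{low} with $\eta=1$, and bound $\Lambda_m$ from below by (\ref{chr}).

\emph{Part (d).} Here $\int s^{-p}dG=\exp\{p^2\sigma^2/2+O(p)\}$. Taking $p=\lceil\log m/\sigma^2\rceil$ in (\ref{simple}) gives the upper bound.

For the lower bound, the density of $G$ is at least $c_me^{-s}$ on $[1/m,\infty)$, where $\log c_m\sim-(\log m)^2/(2\sigma^2)$. Expanding in the polynomials $L_j(2s-2/m)$ gives
\[
\Lambda_m(G,1)\ge\frac{c_me^{-2/m}}{2\sum_{j\le m}L_j(-2/m)^2}\ge\frac{c\,c_m}m,
\]
because $0\le L_j(-x)\le(1+x)^j$ for $x\ge0$. Now apply Lemma \ref{low}.

\emph{Part (e), upper bound.} Put $\kappa=v(0+)\Gamma(\alpha)\Gamma(\alpha+1)$. Since $G(x)\sim v(0+)x^\alpha/\alpha$, the claim is that $\ell^\alpha\omega(G,\eps)\to2^\alpha\kappa$.

By (\ref{lag}) with $\gamma=\alpha-1/2$,
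\[
\int_0^\infty q_{m,\alpha}(x)^2x^{\alpha-1/2}e^{-x}dx\le Cm^{-2\alpha}\sum_{j=0}^m\frac{(j+1)^{\alpha-1/2}}{m-j+1}=o(m^{-\alpha}).
\]
Comparing with (\ref{chr}), the probability density proportional to $q_{m,\alpha}(x)^2x^{\alpha-1}e^{-x}$ concentrates at zero. Since $v$ is bounded, the integral in Lemma \ref{up} is $\{\kappa+o(1)\}(\eta m)^{-\alpha}$.

Fix $\eta<1$, and put $\psi=\log\{(2+\eta)/(2-\eta)\}$ and $m=\lfloor(1-\eta)\ell/(2\psi)\rfloor$. The second term in Lemma \ref{up} is then $O(\eps^\eta)$, and
\[
\limsup\ell^\alpha\omega(G,\eps)\le\kappa\Big\{\frac{2\psi}{\eta(1-\eta)}\Big\}^\alpha.
\]
The right side tends to $2^\alpha\kappa$ as $\eta\to0$.

\emph{Part (e), lower bound.} Fix $\xi\in(0,1)$. For a sufficiently large fixed $j$,
\[
v(s)\ge(1-\xi)v(0+)\,e^{-2\xi s}q_{j,1}(\xi s)^2\qquad\text{for all }s>0.
\]
On an interval $(0,s_0]$ where $v\ge(1-\xi)v(0+)$, this follows from the first bound in (\ref{qb}). For $s>s_0$, it follows from the third bound and from $\inf_se^{\xi s}v(s)>0$.

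If $\deg q\le m$ and $q(0)=1$, then $q(s)q_{j,1}(\xi s)$ has degree at most $m+j$ and equals one at zero. Hence (\ref{chr}) gives
\[
\Lambda_m(G,\eta)\ge\{(1-\xi)\kappa+o(1)\}\{(\eta+2\xi)m\}^{-\alpha}.
\]
Apply the second part of Lemma \ref{low}, and then let $\xi\to0$ and $\rho\to1/(1+\eta)$. We obtain
\[
\liminf\ell^\alpha\omega(G,\eps)\ge\kappa\Big\{\frac{2\log(1+\eta)}\eta\Big\}^\alpha.
\]
This also tends to $2^\alpha\kappa$ as $\eta\to0$. \qed

\subsection{Proof of Corollary \ref{c1}}

For the first claim in (a), take $K=\lceil n^{1/4}\rceil$ in Theorem \ref{t1}(b) and use Theorem \ref{t2}(a).

If $S$ takes finitely many values, let $k$ be as in (\ref{fin}), and fix $K$ such that $k(y)=0$ for $y>K$. For feasible $M_0$ and $M_1$ in one arm, $M=M_0+M_1$ satisfies
\[
|M|\ge\int(1-\bar k)\,dM=\sum_{y\ge1}\{1-k(y)\}p_M(y)=1-\frac1n\sum_{i=1}^nk(N_i)+O(\tau_K).
\]
Since $k$ is bounded and $E\{k(N)\mid Z\}=0$, the length of $I_z$ is $O_P(n^{-1/2})$.

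For (b), $G_{z,x}$ is absolutely continuous for almost every $x$ in the arm concerned. Take $\eps=n^{-1/2}/\log n$ in Theorem \ref{t1}(c). By Theorem \ref{t2}(b) and Fatou's lemma, $n^\xi E\{\omega(G_{z,\Pi},\eps)\mid Z=z\}\to\infty$.

For (c), dominated convergence shows that $G_z$ is $\alpha_z$-regular, and that its value $v(0+)$ is the average of those of the $G_{z,\Pi}$. Since $N$ has all moments, we can choose $K\to\infty$ with $K=n^{o(1)}$ and $\pr(N>K\mid Z=z)\le1/n$. Then $\log(1/r_z)\sim(\log n)/2$, and the upper bound follows from Theorems \ref{t1}(b) and \ref{t2}(e). The lower bound follows from Theorem \ref{t1}(c) with $\eps=n^{-1/2}/\log n$, Theorem \ref{t2}(e) applied to each $G_{z,x}$, and Fatou's lemma. \qed

\section{Confidence sets for the exposure effect}

\subsection{Proof of Theorem \ref{t3}(a)}

Let $\tilde Y_t$ be the counts retained at $b=\beta$. Given $(U,Z,D_0)$, $\tilde Y_0$ is Poisson with mean $e^{\min(\beta,0)}U_0$. Given $(U,Z,D_0,Y_0,\tilde Y_0,D_1)$, $\tilde Y_1$ is Poisson with mean $e^{\min(\beta,0)}U_1$. These means depend only on $U$, so the retained counts are independent Poisson variables given $(U,Z)$. Their share is $\expit(R)$, and their contrast is zero by Assumption \ref{a2}. Now apply Theorem \ref{t1}(a). \qed

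\subsection{Proof of Theorem \ref{t3}(b)}

Without feedback, the counts retained at any $b$ follow a law in $\mathcal M$. Their total intensity lies in $[e^{-\bar\beta}S,S]$. With $x=\beta-b$, their share is $\expit(R+x\Delta D)$. For $j=0,1$, let
\[
g_j(R)=\pr(\Delta D\ge j\mid R,Z=1)-\pr(\Delta D\ge j\mid R,Z=0)\ge0.
\]
Since $R$ is independent of $Z$, the contrast of the retained counts is
\[
\theta(b)=\sum_{j=0,1}E\big[g_j(R)\{\expit(R+jx)-\expit(R+(j-1)x)\}\big].
\]
Both terms have the sign of $x$, and $\expit'(R+u)\ge e^{-|u|}\expit'(R)$. Therefore
\[
|\theta(b)|\ge c\,|b-\beta|,\qquad c=e^{-2\bar\beta}E[\{g_0(R)+g_1(R)\}\expit'(R)].
\]
This constant is positive by Assumption \ref{a3}.

Apply Theorem \ref{t1}(b) with $K=\lceil n^{1/4}\rceil$. Its bound fails with probability at most $n^{-1/2}$. For fixed $b$, the bound tends to zero by Theorem \ref{t2}(a), so $\pr(b\in\mathcal C)\to0$ when $b\ne\beta$. By part (a), no law with effect $b$ that satisfies Assumptions \ref{a1} and \ref{a2} can then give the same observed distribution.

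Under the additional conditions, $r_z=O(n^{-1/8})$ uniformly in $b$. The distribution function of the retained total intensity at $s$ is at most $C_0e^{\alpha\bar\beta}s^\alpha$. By Theorem \ref{t2}(c), the bound is $O\{(\log n)^{-\alpha}\}$ uniformly in $b$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{t3}(c)}

We construct a law with effect $b$ whose observed distribution is close to the true one. Put $R'=R+(\beta-b)\Delta D$, so that $\log(\lambda_1/\lambda_0)=R'+b\Delta D$. Any law of $(D,R',S)$ in each arm defines a model with effect $b$ and no feedback, by taking $U_t'=\lambda_te^{-bD_t}$. This model satisfies Assumption \ref{a2} exactly when $R'$ has the same law in both arms.

Let $f_z$ be the true density of $R'$ in arm $z$. These densities coincide when $b=\beta$. By bounded variation,
\[
\nu:=\int(f_1-f_0)_+\,dr\le C|b-\beta|.
\]
Let $f_*$ be the uniform density on the middle half of $J$, and let $a=c_*|J|/2$. If $|b-\beta|\le|J|/4$, then each arm contains a subpopulation of mass $a$ in which $D=d^{(z)}$, and $R'$ and $S$ are independent with laws $f_*$ and $G_*$.

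By (\ref{norm}), there is a probability law $\bar M$ with $H(\bar M,G_*)<2\eps$ and $\bar M(\{0\})\ge\omega(G_*,\eps)/8$. Replace $G_*$ by $\bar M$ in these two subpopulations. In each arm, this moves the law of $(D,Y_0,Y_1)$ by Hellinger distance less than $2\eps$. It also creates a group of mass $q=a\bar M(\{0\})$ with $S=0$. Since $\omega\le4$, we can choose $c$ so that $|b-\beta|\le c\,\omega(G_*,\eps)$ implies $|b-\beta|\le|J|/4$, $|b|\le\bar\beta$ and $\nu\le q$.

The group with $S=0$ has no events, so its trends can be changed without affecting the data. We use it to equalize the two densities, as in the envelope construction of \citet{kitagawa}. In arm $z$, replace its contribution $qf_*$ to the density of $R'$ by
\[
(f_{1-z}-f_z)_++(q-\nu)f_*.
\]
This function is nonnegative and has mass $q$. The density of $R'$ is now $\max(f_0,f_1)-\nu f_*$ in both arms.

Finally, replace $S=0$ by $S=\xi>0$. The resulting law satisfies Assumptions \ref{a1} and \ref{a2} with effect $b$. For small $\xi$, its sample is within total variation distance $2\eps\sqrt{2n}+2n\xi<3\eps\sqrt n$ of the true sample. The set $\mathcal C'$ contains $b$ with probability at least $1-\delta$ under this law, and the claim follows. \qed

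\end{document}
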